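# Dynamic Controllability of Temporal Networks with Local Conditions, Disjunctions, and Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic controllability can be checked in polynomial time for Simple Temporal Networks with Uncertainty (STNUs), but it becomes PSPACE-complete when conditions or disjunctions are added. We show that local conditions and disjunctions are much cheaper. Call an executable timepoint, together with the uncertain events and propositions attached to it, an *activity*. Suppose that activities have independent outcomes, and that each is observed only after it starts, through its own reports or through one later inspection. Suppose also that every requirement is an upper bound on the difference of two start times that depends only on those two outcomes. We prove that dynamic controllability then splits into a polynomial-time graph computation and a test on pairs of outcomes of one activity at a time. This holds for arbitrary outcome sets, over real time with instantaneous reaction. For local networks with conditions, disjunctions, correlated durations, and hidden events, it follows that dynamic controllability is in P when each activity is given as a list of modes, and is coNP-complete when activities are given by arbitrary formulas. It also follows that a dynamically controllable STNU has a unique largest vector of tolerable observation delays, computable in polynomial time.

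## 1. Introduction

A temporal plan is dynamically controllable if its actions can be timed during execution, from past observations alone, so that every constraint holds whatever nature does. For STNUs this can be checked in cubic time [15, 17]. Bhargava and Williams [3] showed that adding conditions or disjunctions makes the problem PSPACE-complete. They noted how surprising the isolation of STNUs is, and pointed modelers toward removing these features. This leaves open what makes STNUs easy and how much has to be removed.

The main contribution of this paper is a decomposition theorem that traces the tractability of STNUs to *locality*. We replace each contingent link by an arbitrary uncertain process, called an activity. Activities are independent and reveal nothing before they start. Each either reports on itself or is revealed in full by one later inspection. Each requirement bounds the difference of two start times from above, by any function of the two outcomes that is bounded below. We show that all interaction between activities is then captured by one number for each ordered pair of them. What remains is to compare two outcomes of a single activity.

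Table 1 summarizes the resulting bounds. The theorem also shows that observing one activity can never substitute for observing another. This gives a polynomial-time solution to the problem of choosing the cheapest observation delays for an STNU, which has been treated by conflict-directed search [1], for every cost that does not increase with delay.

| Network | Strong | Dynamic | Weak |
|---|---|---|---|
| STNU | P | P | coNP-complete |
| CSTNU | P | PSPACE-complete | coNP-complete |
| CDTNU | $\Sigma_2^P$-complete | PSPACE-complete | $\Pi_2^P$-complete |
| Explicit local CDTNU | **P** | **P** | **coNP-complete** |
| Local CDTNU | **coNP-complete** | **coNP-complete** | **coNP-complete** |

*Table 1: Complexity of controllability. Bold entries are proved here, and the others are collected in [3]. Local CDTNUs restrict the requirements of CDTNUs but allow nature richer behavior.*

The closest earlier result is the polynomial algorithm of Bit-Monnot and Morris [4] for partially observable STNUs, which factors the problem into local subproblems inside a global one. That model has interval links and no conditions or disjunctions. It is a special case of ours, as are STNUs with fixed or variable observation delays [1, 2]. Our graph computation adapts the backward search of Morris [15], with restarts bounded as by Cairo, Hunsberger, and Rizzi [6]. Proving completeness through an earliest-execution strategy follows Cairo and Rizzi [8]. The decomposition for arbitrary activities and its consequences are, to our knowledge, new.

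## 2. Background

We recall the standard networks, define their local counterpart, and then give the abstract model in which the main theorem is proved.

### 2.1. Base Temporal Networks

An *atom* is an inequality $y-x\le k$ between two real-valued timepoints. A Simple Temporal Network is a conjunction of atoms [9]. An STNU adds *contingent* timepoints, each placed by nature in a given interval after an *executable* timepoint [19]. A CSTN instead makes constraints conditional on propositions that are observed at given timepoints [18]. A CSTNU has both features [10], and a CDTNU also has disjunctions. As in [3], conditions label constraints and not timepoints.

A network is *strongly controllable* if one schedule works for all choices of nature. It is *weakly controllable* if each choice of nature admits some schedule. Dynamic controllability is defined in Section 2.3.

A *difference system* is a conjunction of strict and non-strict difference inequalities, possibly with one variable fixed at $0$. Its feasibility, and the infimum of any difference over its solutions, can be computed in polynomial time by shortest paths. With integer constants, a finite infimum is an integer. Its solution set is closed under coordinatewise maximum (compare [11]).

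### 2.2. Local Temporal Networks

**Definition 1. Local CDTNU.** A local CDTNU has the following parts, with all constants integers written in binary.

- **Activities.** There is a set $V$ of $n\ge2$ executable timepoints. Each contingent timepoint and each proposition is attached to one $v\in V$. Together with $v$, they form the *activity* $v$.
- **Outcomes.** Each activity has a formula $\Phi_v$, built with $\wedge$ and $\vee$ from literals and atoms that mention only that activity. An *outcome* $\alpha$ of $v$ gives truth values to its propositions and offsets $\alpha_c=c-v\in[0,H]$ to its timepoints so that $\Phi_v$ holds. The bound $H$ is part of the input. We assume that every activity has an outcome. Nature may combine outcomes of different activities freely.
- **Observations.** Each proposition is observed at a given timepoint. Each timepoint $c$ has a delay $\gamma(c)\in\mathbb N\cup\{\infty\}$. It is reported at time $c+\gamma(c)$, along with the propositions observed there. Every activity $v$ is of one of two kinds:
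  - *self-reporting*: its propositions are observed at its own timepoints;
  - *inspected*: it has no contingent timepoints, its propositions are all observed without delay at one other executable timepoint $\rho(v)$, and $v-\rho(v)\le-k$ is a requirement for some $k>0$.
- **Requirements.** Each requirement is a clause, that is, a disjunction of literals and atoms. It has a *type* $(u,v)$ with $u\ne v$ and mentions only these two activities. Each of its atoms $y-x\le k$ either lies within one activity or is a *cross atom*, with $y$ in $v$ and $x$ in $u$.

The network is *explicit* if every $\Phi_v$ is a disjunction of conjunctions, which we call *modes*.

**Example 1.** A truck leaves at $u$ and arrives at $c$. The trip takes 10 to 12 minutes if the highway is open (proposition $h$) and 20 to 30 minutes otherwise, so $u$ has two modes. A crew called at $v$ readies two docks at contingent times $e_1,e_2$, which differ by at most 5 minutes. The clause
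$$\neg h\ \vee\ (e_1-c\le0)\ \vee\ (e_2-c\le0)$$
asks that some dock be ready at the end of a highway trip. It has type $(u,v)$. The requirement $|c-e_1|\ge5$ is not local, because its two atoms point in opposite directions. A constraint between two other activities that is conditioned on $h$ is not local either.

A clause without cross atoms is *idle*. If some outcomes violate an idle clause, the network is not controllable in any sense. Otherwise the idle clauses can be deleted.

### 2.3. Activity Networks

**Definition 2. Activity network.** An activity network consists of:

- a set $V$ of $n$ activities, each with a nonempty set $\Omega_v$ of outcomes;
- for all $u\ne v$, a function $w_{uv}:\Omega_u\times\Omega_v\to\mathbb R\cup\{\infty\}$ that is bounded below;
- for each $v$, a symmetric *separation time* $\theta_v:\Omega_v^2\to[0,\infty]$ with $\theta_v(\alpha,\alpha)=\infty$ and $\theta_v(\alpha,\eta)\ge\min\{\theta_v(\alpha,\beta),\theta_v(\beta,\eta)\}$;
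- for each $v$, a *reader* $\rho(v)\in V$. If $\rho(v)=v$, then $v$ is *self-reporting*. Otherwise $v$ is *inspected*, and $\theta_v(\alpha,\beta)=0$ for all $\alpha\ne\beta$.

The scheduler can tell $\alpha$ from $\beta$ once $\theta_v(\alpha,\beta)$ time units have passed since $\rho(v)$ started. The conditions on $\theta_v$ say that being indistinguishable at a given time is an equivalence relation.

A *scenario* is a tuple $s\in\prod_v\Omega_v$. We write $s[u\leftarrow\alpha]$ for $s$ with the outcome of $u$ replaced by $\alpha$. An *execution* is a list of entries $(v,x_v)$, one for each activity, with nondecreasing real start times $x_v$. A *strategy* maps scenarios to executions. It is *viable* if, in every scenario $s$, each inspected activity is listed before its reader and
$$x_v-x_u\le w_{uv}(s_u,s_v)\qquad\text{for all }u\ne v. \tag{1}$$

Let $\pi$ be an initial segment of an execution. Scenarios $s$ and $s'$ *look alike* at $(\pi,t)$ if $t<x_{\rho(v)}+\theta_v(s_v,s'_v)$ for every $v$ whose reader is in $\pi$.

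**Definition 3. Dynamic controllability.** A strategy is *dynamic* if the following holds. Whenever the executions for $s$ and $s'$ both begin with $\pi$, the one for $s$ continues with $(y,t)$, and $s,s'$ look alike at $(\pi,t)$, the one for $s'$ also continues with $(y,t)$. A network is *dynamically controllable* if it has a viable dynamic strategy.

Reaction is thus instantaneous, and simultaneous actions are ordered, as in [5]. We do not discretize time.

A local CDTNU without idle clauses defines an activity network. As in [3, 19], write each contingent timepoint as a start time plus an offset. For fixed outcomes $\alpha$ of $u$ and $\beta$ of $v$, a clause of type $(u,v)$ may already be satisfied by a literal or an internal atom. Otherwise it is equivalent to
$$x_v-x_u\le\max\,(k+\alpha_x-\beta_y),$$
with the maximum taken over its cross atoms $y-x\le k$. Let $w_{uv}(\alpha,\beta)$ be the least of these bounds, or $\infty$ if there are none. For a self-reporting activity, the reports of two outcomes first differ after time
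$$\theta_v(\alpha,\beta)=\min_c\,\big(\min\{\alpha_c,\beta_c\}+\gamma(c)\big). \tag{2}$$
Here $c$ ranges over the timepoints of $v$ at which $\alpha$ and $\beta$ differ in the offset or in an observed proposition.

## 3. Complexity

We first record the lower bounds. We then prove the decomposition theorem and use it to obtain matching upper bounds.

### 3.1. Hardness Results

**Lemma 1.** *Strong, weak, and dynamic controllability of local CDTNUs are coNP-hard. Weak controllability is coNP-hard for explicit ones.*

*Proof.* Take a Subset Sum instance with positive integers $b_1,\dots,b_r$ and target $B$. Give one activity $v$ the timepoints $c_0=v,c_1,\dots,c_r$, with $c_i-c_{i-1}\in\{0,b_i\}$. Add an empty second activity and the single requirement
$$(c_r-v\le B-1)\vee(v-c_r\le-B-1).$$
This network is controllable, in any of the three senses, exactly when no subset sums to $B$. The second claim holds because STNUs are explicit local CDTNUs and their weak controllability is coNP-hard [16]. ∎

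### 3.2. Decomposition

Fix an activity network, and put
$$m(u,v)=\inf_{\alpha,\beta}w_{uv}(\alpha,\beta).$$

#### 3.2.1. Deadlines and Waits

For now, fix also a viable dynamic strategy. Define the *gap* from $u$ to $y$ as
$$g_{uy}(s)=\max\{x_y(s)-x_u(s),\,0\}.$$
The next lemma is the analogue of a known property of CSTNs [7, Lemma 1].

**Lemma 2.** *Let $s$ and $s'$ differ only in the outcome of $u$. Their executions agree up to and including the entry of $\rho(u)$, and on all entries at times before $x_{\rho(u)}+\theta_u(s_u,s'_u)$. In particular, for $y\ne u$, neither $g_{yu}$ nor the relative order of $y$ and $u$ depends on the outcome of $u$.*

*Proof.* Suppose the executions differ. Let $\pi$ be their longest common initial segment, and let $t$ be the time of the next entry in either one. Since the strategy is dynamic, the scenarios do not look alike at $(\pi,t)$. Only $u$ can cause this, so $\rho(u)$ is in $\pi$ and $t\ge x_{\rho(u)}+\theta_u(s_u,s'_u)$.

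By viability, $u$ is in $\pi$ too. An activity $y$ therefore either lies in $\pi$ or follows $u$ in both executions. In the second case $g_{yu}=0$ in both. ∎

A function $D:\Omega_u\to[0,\infty]$ is a *deadline* for $(u,y)$ if $g_{uy}(s)\le D(s_u)$ for all $s$. A function $W:\Omega_v\to[-\infty,\infty)$ is a *wait* for $(v,y)$ if $g_{vy}(s)\ge W(s_v)$ for all $s$. Each depends on the outcome of one activity only. The key fact is that this stays true when a deadline and a wait are combined, so conditions never accumulate.

Define
$$D^0_{uy}(\alpha)=\begin{cases}\inf_\eta w_{uy}(\alpha,\eta)&\text{if }m(u,y)\ge0,\\ \infty&\text{otherwise,}\end{cases}\qquad\quad W^0_{vy}(\beta)=-\inf_\zeta w_{yv}(\zeta,\beta).$$

**Lemma 3.** *$D^0_{uy}$ is a deadline for $(u,y)$, and $W^0_{vy}$ is a wait for $(v,y)$. Moreover, let $u,v,y$ be distinct, let $D$ be a deadline for $(u,y)$, and let $W$ be a wait for $(v,y)$ that is bounded above. Put $d=\inf D$ and $a=\max\{0,\sup W\}$. Then:*

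1. *$W-d$ is a wait for $(v,u)$.*
2. *If $d\ge a$ and $v$ precedes $y$ in every execution, then $D-a$ is a deadline for $(u,v)$.*

*Proof.* If $m(u,y)\ge0$, then Lemma 2 and (1) give, for every $\eta$,
$$g_{uy}(s)=g_{uy}(s[y\leftarrow\eta])\le w_{uy}(s_u,\eta).$$
Likewise $g_{vy}(s)=g_{vy}(s[y\leftarrow\zeta])\ge-w_{yv}(\zeta,s_v)$ for every $\zeta$. This proves the first statement.

For part 1 we may assume $W(s_v)>d$, since gaps are nonnegative. Then $W(s_v)>0$. In the scenario $s[u\leftarrow\alpha]$ we have $x_y-x_v\ge W(s_v)$ and $x_y-x_u\le D(\alpha)$, so $g_{vu}\ge W(s_v)-D(\alpha)$. By Lemma 2 the same bound holds in $s$. Now take the supremum over $\alpha$.

For part 2, if $a=0$ then $g_{uv}\le g_{uy}\le D(s_u)$. If $a>0$, take any $\beta$ with $W(\beta)>0$. In $s[v\leftarrow\beta]$ we have $x_v-x_u\le D(s_u)-W(\beta)$. The right side is nonnegative because $d\ge a$, so it also bounds $g_{uv}$. By Lemma 2 the same bound holds in $s$. Now take the infimum over $\beta$. ∎

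#### 3.2.2. The Global Computation

Algorithm 1 applies Lemma 3 to the numbers $d$ and $a$ alone. It reads only $m$ and $\rho$. The set $S(v)$ collects activities that must follow $v$, and $\Pi$ holds the orderings that inspections force.

> **Algorithm 1.**
>
> 1. Set $\Pi=\{(v,\rho(v)):v\text{ is inspected}\}$.
> 2. For all $u\ne y$, set $d(u,y)=m(u,y)$ if $m(u,y)\ge0$, and $d(u,y)=\infty$ otherwise. Mark every activity open.
> 3. While some activity $v$ is open, call Visit$(v)$.
> 4. Look for an inspected $u$ and a $y\in S(u)$ with $d(u,y)<a(u,y)$ and $(\rho(u),y)\notin\Pi$. If there is no such pair, stop. If $y=\rho(u)$, reject. Otherwise add $(\rho(u),y)$ to $\Pi$ and go to line 2.
>
> **Visit$(v)$:**
>
> 5. Let $G_v$ be the graph on $V\setminus\{v\}$ with the current edge lengths $d$, and let $\delta_v$ denote distance in $G_v$. For all $y\ne v$, compute $L(y)=\max_{q\ne v}\big(-m(q,v)-\delta_v(y,q)\big)$.
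> 6. Set $S(v)=\{y: L(y)>0\text{ or }(v,y)\in\Pi\}$ and $a(v,y)=\max\{L(y),0\}$.
> 7. If $S(v)$ has an open member, pick one, $y$. Reject if Visit$(y)$ is in progress. Otherwise call Visit$(y)$ and go back to line 5.
> 8. For all $u\notin S(v)\cup\{v\}$ and $y\in S(v)$, set $d(u,v)=\min\{d(u,v),\,d(u,y)-a(v,y)\}$. Mark $v$ closed.

The lengths $d$ stay nonnegative. In line 8 this is clear if $a(v,y)=0$. Otherwise it follows from $0\ge L(u)\ge L(y)-d(u,y)$.

For the analysis we attach functions to these numbers. At line 2 set $D_{uy}=D^0_{uy}$. At line 5 set
$$W_{vy}=\max_{q\ne v}\big(W^0_{vq}-\delta_v(y,q)\big). \tag{3}$$
At line 8 replace $D_{uv}$ by $\min\{D_{uv},\,D_{uy}-a(v,y)\}$. Then at all times
$$\inf D_{uy}=d(u,y)\ge0,\qquad \max\{0,\sup W_{vy}\}=a(v,y). \tag{4}$$

When the algorithm stops without rejecting, all these symbols denote their last values. Within one pass, $d(\cdot,y)$ and $D_{\cdot y}$ change only when $y$ is closed, and every $y\in S(v)$ is closed before $G_v$ is last formed. So for $y\in S(v)$ and $u\notin\{v,y\}$,
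$$W_{vu}\ge W_{vy}-d(u,y),\qquad\text{and}\qquad D_{uv}\le D_{uy}-a(v,y)\ \text{ if }u\notin S(v). \tag{5}$$

**Definition 4. Conflict.** A conflict at $u$ consists of an activity $y\in S(u)$ and outcomes $\alpha,\beta\in\Omega_u$, possibly equal, such that
$$D_{uy}(\alpha)<\min\{W_{uy}(\beta),\ \theta_u(\alpha,\beta)\}.$$

In words, $\alpha$ needs $y$ earlier than $\beta$ permits, and the two outcomes cannot be told apart in time.

#### 3.2.3. The Decomposition Theorem

**Theorem 4.** *An activity network is dynamically controllable if and only if Algorithm 1 does not reject and no activity has a conflict. Given $m$ and $\rho$, the algorithm uses $O(n^3)$ arithmetic operations if all activities are self-reporting, and $O(n^5)$ in general.*

*Proof.* **Running time.** Line 5 is one backward run of Dijkstra's algorithm with initial keys $m(q,v)$, which costs $O(n^2)$. Each run is followed by a first visit, a closing, or rejection, so one pass has $O(n)$ runs. Line 8 costs $O(n^2)$. Every further pass enlarges $\Pi$, so there are at most $n^2$ passes. If no activity is inspected, there is only one.

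**Necessity.** Fix a viable dynamic strategy. We show by induction over the run that:

- each $D_{uy}$ is a deadline and each $W_{vy}$ is a wait;
- if $(v,y)\in\Pi$ or $y\in S(v)$, then $v$ precedes $y$ in every execution.

Lines 1 and 2 are covered by viability and Lemma 3. For line 5, start from $W^0_{vq}$ and apply Lemma 3(1) backward along a shortest path from $y$ to $q$ in $G_v$. Line 8 is Lemma 3(2).

For line 6, if $L(y)>0$ then $W_{vy}(\beta)>0$ for some $\beta$. So $v$ precedes $y$ whenever $s_v=\beta$, and hence always, by Lemma 2.

For line 4, suppose that in some scenario $s$ the activity $y$ is listed no later than $\rho(u)$. By Lemma 2, $g_{uy}(s[u\leftarrow\alpha])$ has the same value for all $\alpha$. This value is at most $d(u,y)$ and at least $a(u,y)$, which is impossible. So $y\ne\rho(u)$, and $\rho(u)$ always precedes $y$. This completes the induction and shows that line 4 does not reject.

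Line 7 does not reject either, since the visits in progress would give a cycle of activities, each preceding the next.

Finally, suppose $(y,\alpha,\beta)$ is a conflict at $u$. Take $s$ with $s_u=\alpha$. Then
$$x_y\le x_u+D_{uy}(\alpha)<x_{\rho(u)}+\theta_u(\alpha,\beta).$$
By Lemma 2, $u$ and $y$ have the same times in $s[u\leftarrow\beta]$. Hence $W_{uy}(\beta)\le g_{uy}(s)\le D_{uy}(\alpha)$, a contradiction.

**Sufficiency.** Assume that there is no rejection and no conflict. Call $v$ a *predecessor* of $y$ if $y\in S(v)$. This relation is acyclic, because $y$ is closed before $v$.

Fix a scenario $s$, a partial execution $\pi$, and a time $t$. The outcomes of $v$ that are still possible form the set
$$K_v(\pi,t)=\begin{cases}\{\beta: t<x_{\rho(v)}+\theta_v(s_v,\beta)\}&\text{if }\rho(v)\text{ is in }\pi,\\ \Omega_v&\text{otherwise.}\end{cases}$$
This set contains $s_v$ and shrinks as $\pi$ and $t$ grow. Say that $v$ *releases* $y$ at $(\pi,t)$ if $v$ is in $\pi$ and
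$$W_{vy}(\beta)\le t-x_v\qquad\text{for all }\beta\in K_v(\pi,t).$$

The *release strategy* extends $\pi$ as follows. It takes the least $t$, no earlier than $0$ or the last entry of $\pi$, at which some unlisted $y$ is released by all its predecessors. It then appends $(y,t)$, breaking ties by a fixed order.

Such times exist. Some unlisted activity has all its predecessors in $\pi$, and by (4) they release it at all large times. A least such time exists because each $\beta$ imposes a closed condition on $t$. The strategy is dynamic, because scenarios that look alike at $(\pi,t)$ have the same sets $K_v(\pi,t')$ for all $t'\le t$.

Consider the execution for $s$, and let $\pi_t$ consist of its entries at times at most $t$. The construction has two properties.

- **(R1)** If $y\in S(v)$, then $v$ precedes $y$, and $W_{vy}(\beta)\le x_y-x_v$ for all $t\ge x_y$ and all $\beta\in K_v(\pi_t,t)$.
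- **(R2)** If $t\ge0$ and all predecessors of $y$ release it at $(\pi_t,t)$, then $x_y\le t$.

We claim that every deadline is met:
$$x_y\le x_u+D_{uy}(s_u)\qquad\text{for all }u\ne y. \tag{6}$$
We use induction on $y$, predecessors first. Let $t=x_u+D_{uy}(s_u)$, which we may assume is finite. Then $t\ge x_u\ge0$. By (R2), it suffices to show that each predecessor $v$ of $y$ releases $y$ at $(\pi_t,t)$. Write $K_v$ for $K_v(\pi_t,t)$.

*Case 1: $v\ne u$ and $u\notin S(v)$.* The induction hypothesis and (5) give
$$x_v\le x_u+D_{uv}(s_u)\le t-a(v,y).$$
So $v$ is in $\pi_t$, and it releases $y$ by (4).

*Case 2: $u\in S(v)$.* By (R1), $v$ is in $\pi_t$. For $\beta\in K_v$, (5) and (R1) give
$$W_{vy}(\beta)\le W_{vu}(\beta)+d(u,y)\le x_u-x_v+d(u,y)\le t-x_v.$$

*Case 3: $v=u$ is self-reporting.* Every $\beta\in K_u$ has $\theta_u(s_u,\beta)>D_{uy}(s_u)$. Since there is no conflict, $W_{uy}(\beta)\le D_{uy}(s_u)=t-x_u$.

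*Case 4: $v=u$ is inspected.* If $d(u,y)\ge a(u,y)$, then $u$ releases $y$ by (4). Otherwise line 4 ensures that $\rho(u)$ is a predecessor of $y$. By Cases 1 and 2 it is in $\pi_t$, so $K_u=\{s_u\}$. Since there is no conflict with $\alpha=\beta=s_u$, we have $W_{uy}(s_u)\le t-x_u$.

This proves (6). It remains to check viability. If $m(u,v)\ge0$, then (6) gives
$$x_v-x_u\le D^0_{uv}(s_u)\le w_{uv}(s_u,s_v).$$
If $m(u,v)<0$, then $u\in S(v)$, and (R1) gives
$$x_u-x_v\ge W_{vu}(s_v)\ge W^0_{vu}(s_v)\ge-w_{uv}(s_u,s_v).$$
Each inspected $v$ precedes its reader, because $\rho(v)\in S(v)$. ∎

### 3.3. Completeness

We now return to local CDTNUs. A clause is violated when all its literals and atoms are false. Once we fix a mode for each of its two activities, this amounts to a set of literals and a difference system.

For an explicit network we can therefore decide in polynomial time whether an idle clause can be violated. We can also compute $m(u,v)$ in polynomial time. It is the infimum of $x_v-x_u$ over all violations of non-idle clauses of type $(u,v)$, and it is an integer or $\infty$.

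For a general network, a *cell* of $v$ is a satisfiable conjunction of leaves of $\Phi_v$ such that setting just those leaves to true makes $\Phi_v$ true. Here satisfiability includes the offset bounds $[0,H]$. Cells can be recognized in polynomial time, and $\Omega_v$ is the union of its finitely many cells. A *restriction* replaces each $\Phi_v$ by a nonempty list of cells, and so is explicit. Every restriction of a controllable network is controllable in the same sense.

If an idle clause can be violated, a restriction with one cell per activity shows this. In the proofs below we therefore assume that idle clauses have been deleted.

For each pair $(u,v)$, the infimum $m(u,v)$ equals the infimum over some single pair of cells. Collecting these cells gives the following fact.

> **(∗)** Some restriction with at most $2n$ cells per activity has the same matrix $m$. Adding further cells to it does not change $m$.

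#### 3.3.1. Strong Controllability

**Theorem 5.** *Strong controllability is in P for explicit local CDTNUs and is coNP-complete for local CDTNUs.*

*Proof.* One schedule satisfies (1) in all scenarios exactly when $x_v-x_u\le m(u,v)$ for all $u\ne v$. This is a difference system, which proves the first claim. If a general network is not strongly controllable, the restriction (∗) is a certificate that can be checked in polynomial time. Lemma 1 gives hardness. ∎

#### 3.3.2. Weak Controllability

**Theorem 6.** *Weak controllability is coNP-complete for local CDTNUs, whether or not they are explicit.*

*Proof.* In a fixed scenario, (1) is infeasible exactly when the bounds $w$ have a negative sum around some simple cycle of activities. This holds exactly when some start times violate all the inequalities on that cycle at once. A certificate consists of the cycle, a clause for each edge, and a cell for each activity. Checking that these clauses can all be violated together means checking a set of literals and a difference system. Lemma 1 gives hardness. ∎

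#### 3.3.3. Dynamic Controllability

To find conflicts we run two copies of an activity side by side, as is done in diagnosability testing [12].

**Lemma 7.** *For an explicit local CDTNU on which Algorithm 1 does not reject, the existence of a conflict at a given activity can be decided in polynomial time.*

*Proof.* Fix $u$ and $y\in S(u)$. Unfolding line 8 gives
$$D_{uy}=\min_p\big(D^0_{up}-\Lambda(p)\big).$$
Here $\Lambda(p)$ is the largest total $a$-weight of a path $y=z_0,\dots,z_r=p$, with $r\ge0$, in which $z_{i+1}\in S(z_i)$ and $u\notin S(z_i)$ for all $i<r$. The minimum is over those $p$ for which such a path exists. These are longest paths in an acyclic graph. The finite values of $d$ and $a$ are at most the largest finite $|m(\cdot,\cdot)|$, so $\Lambda$ and $\delta_u$ can be computed in polynomial time.

By this formula and (3), $(y,\alpha,\beta)$ is a conflict exactly when there are a real $t$, an activity $p$ as above with $m(u,p)\ge0$, an activity $q$ with $\delta_u(y,q)<\infty$, and outcomes $\eta\in\Omega_p$ and $\zeta\in\Omega_q$ such that
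$$w_{up}(\alpha,\eta)<t+\Lambda(p),\qquad w_{qu}(\zeta,\beta)<-t-\delta_u(y,q),\qquad t<\theta_u(\alpha,\beta). \tag{7}$$

Let two copies of $u$, with outcomes $\alpha$ and $\beta$, start at time $-t$. Let a copy of $p$ start at time $\Lambda(p)$, and let a separate copy of $q$ start at time $\delta_u(y,q)$. The first two inequalities in (7) then say that a clause of type $(u,p)$ and a clause of type $(q,u)$ are violated.

Enumerate $p$, $q$, the two clauses, and the modes of the four copies. There are polynomially many choices. Each gives a set of literals for each copy, and a difference system $\Sigma$ in the absolute times of all their timepoints. Discard the choice if the literals of some copy are contradictory.

Call a proposition of $u$ *disputed* if the two copies force opposite values on it. All other propositions can be made to agree, which can only increase $\theta_u$. Write $c^\alpha$ and $c^\beta$ for the two copies of a timepoint $c$ of $u$. By (2), the third inequality in (7) says that every $c$ with $\gamma(c)<\infty$ is

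- *late*: $c^\alpha>-\gamma(c)$ and $c^\beta>-\gamma(c)$; or
- *matched*: $c^\alpha=c^\beta$, and no disputed proposition is observed at $c$.

If $u$ is inspected, $\theta_u$ is given by (2) with all its propositions treated as observed at $u$ without delay. So this description applies to it as well.

We resolve these disjunctions without search. First add lateness to $\Sigma$ for every such $c$ at which a disputed proposition is observed. Call the other timepoints of $u$ with finite delay *undecided*. While some undecided $c$ is late in no solution of $\Sigma$, add $c^\alpha=c^\beta$ to $\Sigma$ and mark $c$ decided. Every addition is forced, so if $\Sigma$ ends up infeasible, this choice gives no conflict.

Otherwise, take one solution of $\Sigma$ and, for each undecided $c$, a solution in which $c$ is late. Their coordinatewise maximum solves $\Sigma$ and makes all undecided timepoints late at once. It therefore satisfies (7). ∎

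**Theorem 8.** *Dynamic controllability is in P for explicit local CDTNUs and is coNP-complete for local CDTNUs. For a controllable explicit network, the release strategy can be run with work per event that is polynomial in the size of the network and of the reported times, given as rationals.*

*Proof.* For an explicit network, compute $m$, run Algorithm 1, and apply Lemma 7 to every activity. This is correct by Theorem 4.

Suppose a general network is not dynamically controllable. Algorithm 1 runs identically on it and on the restriction (∗). If the algorithm rejects, that restriction is not dynamically controllable. Otherwise the network has a conflict. The characterization (7) does not use explicitness, so the conflict is witnessed by four outcomes. Add cells that contain them. The matrix $m$ is unchanged, so the new restriction has a conflict too. In both cases we obtain a certificate of polynomial size that can be checked in polynomial time. Lemma 1 gives hardness.

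To run the strategy, after each event we need the time at which each started $v$ will release each $y\in S(v)$ if no further report about $v$ arrives. Consider the times $t$, from now on, for which some outcome $\beta$ agrees with the reports received, produces no other report by time $t$, and has $W_{vy}(\beta)>t-x_v$. The release time is the supremum of these times, or the current time if there are none. By (3), once we fix $q$, a clause of type $(q,v)$, and two modes, they are described by a set of literals and a difference system. So the supremum can be computed in polynomial time. ∎

**Corollary 8.1.** *Dynamic controllability, with instantaneous reaction, is in P for the following networks.*

1. *CSTNUs in which each proposition in a label is observed in the activity of an endpoint of the labeled constraint. Here an activity is an executable timepoint together with the contingent links that start there.*
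2. *CSTNs in which each proposition is attached to a timepoint $v$ that is an endpoint of every constraint mentioning it. The propositions attached to $v$ must be observed together, either at $v$ or at a timepoint that an unlabeled constraint places strictly after $v$.*
3. *STNUs with trees of contingent links, hidden or delayed events, and any satisfiable set of further difference constraints that nature obeys within each tree.*

*Proof.* A labeled interval constraint is a pair of clauses with one atom each. So each of these networks is a local CDTNU with one mode per activity. ∎

The third class contains the partially observable STNUs of [4].

### 3.4. Observation and Communication

Algorithm 1 never reads the separation times. This determines which observations a plan needs. To *lag* a self-reporting activity $v$ by $\lambda_v\in[0,\infty]$ is to replace $\theta_v$ by $\theta_v+\lambda_v$, so that all its reports arrive $\lambda_v$ later.

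**Theorem 9.** *Fix every part of an activity network except the separation times of its self-reporting activities. The choices of these that make the network dynamically controllable form a Cartesian product over those activities.*

*In particular, each dynamically controllable network has a vector $\lambda^*$ such that it stays dynamically controllable under lags $\lambda$ exactly when $\lambda_v\le\lambda^*_v$ for every self-reporting $v$. For explicit local CDTNUs, $\lambda^*$ can be computed in polynomial time.*

*Proof.* The run of Algorithm 1 and the functions $D$ and $W$ do not depend on $\theta$, and a conflict at $v$ involves only $\theta_v$. The first claim thus follows from Theorem 4. For the second, put
$$\lambda^*_v=\inf\{D_{vy}(\alpha)-\theta_v(\alpha,\beta)\ :\ y\in S(v),\ D_{vy}(\alpha)<W_{vy}(\beta)\}.$$
Every term is finite and nonnegative, because the given network has no conflict. A lag creates a conflict at $v$ exactly when it exceeds $\lambda^*_v$.

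A finite $\lambda^*_v$ is less than $\max_y a(v,y)$. For an explicit network it is also an integer. To see this, treat $-\lambda_v$ as one more variable in the proof of Lemma 7. Lateness is still a pair of difference constraints. So the finite lags that create a conflict form a finite union of projections of integer difference systems, and their infimum is an integer. Now test $\lambda_v=\infty$ with Lemma 7, and use binary search if it creates a conflict. ∎

In an STNU, each contingent link can be given its own activity by tying a copy of its start to the original. Theorem 9 then gives a single vector of delays that is optimal for every cost that is nonincreasing in each delay. This solves the communication cost problem of [1] for all such costs.

**Theorem 10.** *In a dynamically controllable network of self-reporting activities, the release strategy has the form*
$$x_y=\max\big(\{0\}\cup\{x_v+r_{vy}(s_v):y\in S(v)\}\big),$$
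*where $r_{vy}(\alpha)$ is the least $t\ge0$ such that $W_{vy}(\beta)\le t$ whenever $\theta_v(\alpha,\beta)>t$. Among viable dynamic strategies with nonnegative times, it starts every activity earliest in every scenario.*

*Proof.* The formula follows from (R1) and (R2). Take any viable dynamic strategy, a scenario $s$, and $y\in S(v)$, and put $t=x_y-x_v$. The necessity part of Theorem 4 shows that $t\ge0$ and that $W_{vy}$ is a wait. If $\theta_v(s_v,\beta)>t$, then Lemma 2 gives $W_{vy}(\beta)\le g_{vy}(s[v\leftarrow\beta])=t$. Hence $t\ge r_{vy}(s_v)$. Induction over predecessors completes the proof. ∎

Such a plan needs no central observer. Each activity watches only its own reports and sends one "go" message to each member of $S(v)$.

## 4. Discussion and Conclusions

The tractability of STNUs does not rest on interval durations, full observability, or the absence of conditions. It rests on the fact that the gap leading up to an activity cannot depend on that activity's outcome. In a local network this keeps every derived constraint a function of a single outcome. Combining any number of activities then leaves dynamic controllability in coNP, a class for which one activity is already hard, and in P when the activities are explicit.

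For modelers, this refines the advice to remove conditions and disjunctions. Several modes per task, correlated or hidden events within a task, outcome-dependent deadlines, and a later inspection of a task's propositions can be kept at polynomial cost, within the limits of Definition 1.

Known results show that the main restrictions cannot simply be dropped, unless P = NP.

- **Direction.** If the cross atoms of a clause may point in opposite directions, we obtain the simple disjunctions for which dynamic controllability is PSPACE-hard [3, Lemma 2].
- **Scope.** If labels may mention other activities, we obtain all CSTNs, whose dynamic controllability is PSPACE-hard. This was proved in [7] for non-instantaneous reaction.
- **Foresight.** If outcomes may be read before their activities start, we obtain weak controllability of STNUs, which is coNP-hard [16].

We do not claim that local networks are the only tractable ones. Our results do not cover conditional branches that contain the scheduler's own timepoints, which are common in workflow models [13]. They also do not cover activities that both report on themselves and are inspected, and they do not address the choice of which events to observe within one activity [14]. Theorem 9 shows that this last choice can be made for each self-reporting activity separately. Finding how far the decomposition extends in the other two directions is a natural next step.
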